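# The price of incentives in exchange with bounded exchange cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider housing markets with $n$ agents, strict preferences, and at most $L$ agents in each exchange cycle. We ask how much trade an individually rational randomized mechanism can guarantee if it must give incentives to report truthfully. For $n\ge 2^{L-1}$, every mechanism that is immune to truncation of preference lists has a profile at which it executes the only feasible exchange with probability at most $1/c_{L-1}$, where $c_k$ is the $k$th Catalan number. For a designated agent, a polynomial-time truncation-proof mechanism attains this probability. For lexicographic strategyproofness, which is weaker than strategyproofness, the best guaranteed fraction of the maximum trade is $4^{-(1+o(1))L}$ when $\log n\ll L\ll n$. For each fixed $L$ it is at least inverse polylogarithmic in $n$. The impossibility result also applies to strategyproof mechanisms.

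*Keywords:* Housing markets, Kidney exchange, Strategyproofness, Randomized mechanisms, Catalan numbers

## 1. Introduction

We consider the housing market of Shapley and Scarf [19] with strict preferences and a bound $L$ on the number of agents in an exchange cycle. Such bounds are imposed in kidney exchange, where the operations in a cycle are carried out at the same time.

Without the bound, the Top Trading Cycles algorithm (TTC) is individually rational, Pareto optimal and strategyproof. With the bound, the Priority Cycles Algorithm (PCA) of Aziz [2] keeps individual rationality and the constrained form of Pareto optimality, but strategyproofness cannot be added [12]. This impossibility does not say how much is lost by a designer who puts incentives first. It leaves open, for example, that a strategyproof lottery could always realize half of the possible trade.

We show that the loss is exponential in $L$. Let $c_k=\frac1{k+1}\binom{2k}{k}$ and $n\ge 2^{L-1}$. Every individually rational and strategyproof randomized mechanism has a profile at which there is exactly one feasible exchange, and that exchange takes place with probability at most $1/c_{L-1}$. For $L=3,4,5$ the bounds are $1/2$, $1/5$ and $1/14$. The loss is already exponential when $n\ge 8L$. The proof uses only one kind of manipulation, in which an agent cuts off the end of her list.

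We then present two algorithms that can be made *lexicographically strategyproof*. This property lies between strategyproofness and immunity to truncation. The first algorithm is a randomized version of PCA. It shows that the Catalan bound is exact for a designated agent, and that 4 is the correct base of the exponential for the whole market. The second is for a fixed bound such as $L=3$, and it loses only a factor polylogarithmic in $n$. The results are summarized in Table 1.

**Table 1.** The best fraction of the maximum trade that an individually rational randomized mechanism can guarantee under strict preferences.

| Incentive requirement | Fixed $L$ | $\log n\ll L\ll n$ |
|---|---|---|
| Truncation-proof | At least $1/\mathrm{polylog}(n)$ (Proposition 4) | $4^{-(1+o(1))L}$ (Corollary 2) |
| Lexicographically strategyproof | At least $1/\mathrm{polylog}(n)$ (Proposition 4) | $4^{-(1+o(1))L}$ (Corollary 2) |
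| Strategyproof | $\Omega(1/n)$ (Proposition 2) | Between $L^{-(1+o(1))L}$ and $4^{-(1-o(1))L}$ (Proposition 2, Corollary 1) |

## 2. Related work

Nicolò and Rodríguez-Álvarez [12] showed that individual rationality, constrained efficiency and strategyproofness are incompatible when cycles are bounded. Balbuzanov [3] proved an impossibility for lotteries, using ex post efficiency and weak strategyproofness. Ekici and Yenmez [5] replaced efficiency by weak requirements on first and second choices. These results rule out the exact satisfaction of an axiom. We ask how much trade remains possible.

Under dichotomous preferences there is no such conflict, and the number of trading agents can be maximized by a strategyproof mechanism [9,17]. Emek and Shpiro [6] gave polynomial-time truthful approximations in that setting. They also proved bounds for agents who share a known preference for shorter cycles. In our setting agents have private rankings of the items.

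Incentives under lexicographic preferences over lotteries have been studied in random assignment (see e.g., [18]). Our monotonicity condition is a form of the upper invariance and swap monotonicity of Mennle and Seuken [11]. Making incentives strict by mixing in a second mechanism is also a known device [13].

The lower bound has the same economic source as the result of Mailath and Postlewaite [10] that a public project needing the consent of many agents is rarely undertaken. The algorithm in Section 6 borrows colour coding [1], the use of a non-trading sample to set the terms of trade [8], peeling by degree [14], and closure under sunflowers [7,15].

## 3. Model and concepts

Let $N$ be a set of $n$ agents and let $2\le L\le n$. Each agent owns one item, and we identify an item with its owner. An agent reports a *list* of the items she prefers to her own, in strictly decreasing order of preference. A *prefix* is the set of items in an initial segment of the list.

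A profile of lists defines a digraph $G$ with an arc $(i,j)$ whenever $i$ lists $j$. A cycle of $G$ is *short* if it has at most $L$ agents. An individually rational $L$-allocation is a set of disjoint short cycles. The agents on these cycles *trade*, and each receives the item of her successor.

A *mechanism* maps each profile to a lottery over such allocations. Thus individual rationality and the cycle bound hold ex post throughout the paper. Allowing agents to rank unacceptable items would not affect our lower bounds, since these items can be placed in a fixed order.

Fix the reports of all agents other than $i$. Let $p$ be the distribution of $i$'s item when she is truthful, and let $p'$ be its distribution after a misreport. A mechanism is

- *strategyproof* if $p$ always stochastically dominates $p'$;
- *lexicographically strategyproof* if, whenever $p\ne p'$, the best item on which they differ has higher probability under $p$;
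- *truncation-proof* if $p(U)\ge p'(U)$ whenever the misreport is the true list cut down to a prefix $U$.

Each property implies the next. For the second implication, apply lexicographic strategyproofness to the full list and to the truncated list. This shows that $p$ and $p'$ agree on $U$. Lexicographic strategyproofness also implies the weak strategyproofness of Bogomolnaia and Moulin [4].

A mechanism has *trade guarantee* $\alpha$ if, at every profile, the expected number of trading agents is at least $\alpha$ times the maximum over individually rational $L$-allocations. It has *access guarantee* $\alpha$ for agent $r$ if $r$ trades with probability at least $\alpha$ whenever she lies on a short cycle. An access guarantee for all agents is also a trade guarantee.

We use two standard facts [20]. The number of binary trees with $k$ nodes is $c_k$. So is the number of sequences of positive integers $a_1,\dots,a_k$ with $a_1=1$ and $a_{i+1}\le a_i+1$.

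## 4. An exponential loss

Let $B(L,h)$ be the number of binary trees with $L-1$ nodes and at most $h$ levels.

**Proposition 1.** *Let $L\le 2^h\le n$ and let $r$ be any agent. For every truncation-proof mechanism, there is a profile with exactly one short cycle such that the cycle contains $r$ and is executed with probability at most $1/B(L,h)$.*

**Proof.** We use agents $0,1,\dots,2^h-1$, with $r=0$. The number $2^h$ also denotes agent 0. All other agents report empty lists.

A *dyadic interval* is a subinterval of $[0,2^h]$ of the form $[a2^j,(a+1)2^j]$, where $a,j\ge0$ are integers. In the base profile, agent $i$ lists the right endpoints of the dyadic intervals that start at $i$, nearest first. The interval $[0,2^h]$ is excluded.

For $X\subseteq\{1,\dots,2^h-1\}$, let $R_X$ be the profile obtained by deleting every arc whose interval has a point of $X$ in its interior. A cycle at $R_X$ is a tiling of $[0,2^h]$ by dyadic intervals, and it contains agent 0 and all of $X$. In particular, at most one cycle is executed. Let $q(X)$ be the probability of trade at $R_X$.

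We claim that for each $z\in\{1,\dots,2^h-1\}\setminus X$,
$$\Pr[z\text{ trades at }R_X]\ \ge\ q(X\cup\{z\}). \tag{1}$$

Let $z=u_0>u_1>\dots>u_m=0$, where $u_k$ is obtained by changing the lowest binary digit 1 of $u_{k-1}$ to 0. Put $w_k=u_{k-1}-u_k$. The smallest dyadic interval with $u_{k-1}$ in its interior is $[u_k,u_k+2w_k]$. Hence, if a tile starts at $u_k$ and ends at or before $u_{k-1}$, then no tile has $u_{k-1}$ in its interior. In other words, if $u_k$ receives an item in $(u_k,u_{k-1}]$, then $u_{k-1}$ trades.

Starting from $R^0=R_X$, obtain $R^k$ from $R^{k-1}$ by truncating the list of $u_k$ to the items in $(u_k,u_{k-1}]$. The preceding observation and truncation-proofness give
$$\Pr[u_{k-1}\text{ trades at }R^{k-1}]\ \ge\ \Pr[u_k\text{ gets an item in }(u_k,u_{k-1}]\text{ at }R^{k-1}]\ \ge\ \Pr[u_k\text{ trades at }R^k].$$

Every arc deleted at step $k$ has $z$ in its interior, since it has length at least $2w_k$ and $u_k<z<u_k+2w_k$. Conversely, a dyadic interval with $z$ in its interior starts at some $u_k$ with $k\ge1$ and ends beyond $z\ge u_{k-1}$. Therefore $R^m=R_{X\cup\{z\}}$. Since $u_m=0$, this proves (1).

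A short cycle at $R_X$ has at most $L-1-|X|$ agents outside $X\cup\{0\}$. Summing (1) over $z$, we get for $|X|\le L-2$
$$\sum_{z\notin X}q(X\cup\{z\})\ \le\ (L-1-|X|)\,q(X). \tag{2}$$
Let $Q_k=\sum_{|X|=k}q(X)$. Then (2) gives $(k+1)Q_{k+1}\le(L-1-k)Q_k$. Since $Q_0\le1$,
$$Q_k\le\binom{L-1}{k}\qquad(0\le k\le L-1). \tag{3}$$
In particular, $Q_{L-1}\le1$.

A tiling with $L$ tiles is obtained by $L-1$ bisections, and the bisected intervals form a binary tree with at most $h$ levels. So there are $B(L,h)$ such tilings. If $X$ is the set of $L-1$ bisection points of one of them, then that tiling is the only short cycle at $R_X$. Since $Q_{L-1}\le1$, one of these sets has $q(X)\le1/B(L,h)$. $\square$

At this profile the short cycle Pareto dominates the endowment. The proposition therefore also bounds the probability of returning an allocation that is Pareto optimal among $L$-allocations.

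**Corollary 1.** *The trade guarantee of a truncation-proof mechanism, and its access guarantee for any agent, are at most*

1. *$1/c_{L-1}$ if $n\ge2^{L-1}$;*
2. *$2^{-\lfloor (L-1)/3\rfloor}$ if $n\ge8L$;*
3. *$4^{-(1-o(1))L}$ if $L\to\infty$ and $n/L\to\infty$.*

**Proof.** For the first bound, take $h=L-1$.

For the others, let $s\ge1$ satisfy $n\ge2^{s+1}L$. Put $h=\lceil\log_2L\rceil+s$ and $a=\lfloor(L-1)/(s+1)\rfloor$. Fix a binary tree with $L-1-as\ge a$ nodes and at most $\lceil\log_2L\rceil$ levels. At $a$ fixed empty positions we can attach arbitrary binary trees with $s$ nodes. Hence $B(L,h)\ge c_s^{\,a}$.

Taking $s=2$ gives the second bound. For the third, let $s\to\infty$ with $s=o(L)$, and use $c_s=4^{(1-o(1))s}$. $\square$

**Remark 1.** The loss is not confined to cycles that reach the bound. Suppose $L^2\le2^h\le n$ and $1\le k\le L-1$. By (3), some $X$ of size $k$ has $q(X)\le(L/2^h)^k\le2^{-kh/2}$. Bisecting only the intervals that have a point of $X$ in their interior gives a cycle at $R_X$ with at most $kh+1$ agents. This number can be much smaller than $L$.

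**Remark 2.** Suppose that truncation may multiply the probability of a prefix by at most $\beta\ge1$. Let $d(X)$ be the number of dyadic intervals with a point of $X$ in their interior. Each truncation that changes a list deletes an arc, so (2) holds for $\beta^{-d(X)}q(X)$. The bound of Proposition 1 becomes $\beta^{L-1}/B(L,h)$. For $n\ge2^{L-1}$, it is exponentially small for every fixed $\beta<4$.

## 5. Attaining the Catalan bound

We first give a sufficient condition for lexicographic strategyproofness. Fix the reports of the agents other than $i$. An item $j\ne i$ is *useful* for $i$ if these reports contain a path from $j$ to $i$ with at most $L-1$ arcs. Agent $i$ can trade only for useful items.

We call a mechanism *monotone* if, for every $i$ and all reports of the others, the probability that $i$ receives a listed item $j$ has the form $m(j,U)$. Here $U$ is the set of useful items that she lists before $j$, and $m$ is non-increasing in $U$. A monotone mechanism is truncation-proof.

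The following *layered mechanism* will be used to make incentives strict.

1. Choose a root $r$ uniformly at random and give her label 0. Give each other agent an independent uniform label in $\{1,\dots,L-1\}$.
2. Allow each agent other than $r$ only the items with a smaller label. Allow $r$ each item independently with probability $1/2$.
3. Run TTC on the lists restricted to the allowed items.

Every cycle of the restricted graph contains $r$ and is short.

**Proposition 2.** *The layered mechanism is strategyproof and has access guarantee $1/(2n(L-1)^{L-1})$ for every agent. For every $\varepsilon\in(0,1]$, running it with probability $\varepsilon$ and any monotone mechanism with probability $1-\varepsilon$ is lexicographically strategyproof.*

**Proof.** TTC is individually rational, Pareto optimal and strategyproof [16,19]. The restrictions do not depend on the reports, so the layered mechanism is strategyproof for every random outcome.

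If the restricted graph has a cycle, then $r$ trades, by Pareto optimality. A given short cycle through $r$ is allowed with probability at least $1/(2(L-1)^{L-1})$. This gives the access guarantee.

Fix $i$ and the other reports. By strategyproofness, each random outcome defines a menu of useful items, from which $i$ receives the first that she lists, if any. So the layered mechanism is monotone.

Every set $A$ of useful items is the menu with positive probability. This happens when $r=i$, the useful agents are labelled by their distance to $i$, and $i$ is allowed exactly $A$. Consider the menus $\{j\}$ and $\{j,k\}$. They show that, in the mixture and for useful $j$, the probability $m(j,U)$ is positive and strictly decreasing in $U$.

Now delete the items that are not useful from the true list and from a misreport. This changes neither of $i$'s lotteries. If the resulting lists differ, let $U$ be their longest common initial segment. The items in $U$ have the same probabilities under both reports.

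If the true list continues with $j$, the misreport omits $j$ or lists it later, and so strictly lowers its probability. Otherwise the misreport continues with an unacceptable useful item. It then leaves the probabilities of all acceptable items unchanged and strictly lowers that of $i$'s own item. In both cases the truth is lexicographically better. $\square$

Next, we identify a small family of cycles to which we can give equal probabilities. Fix an agent $r$. Let $C=(v_0,v_1,\dots,v_\ell)$ be a short cycle with $v_0=v_\ell=r$, and put $s=L-\ell$. A *detour* is a path from $v_i$ to $v_j$, for some $0\le i<j\le\ell$, such that

- its interior is disjoint from $C$;
- it has at most $j-i+s$ arcs; and
- $v_i$ prefers her successor on the path to $v_{i+1}$.

For $i=0$ and $j=\ell$ the path is closed. Substituting a detour into $C$ gives another short cycle through $r$. We call $C$ *locally efficient* if it has no detour.

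A *budget sequence* is an integer sequence $(e_1,\dots,e_L)$ with $e_L=0$ and $1\le e_i\le e_{i+1}+1$ for $i<L$. There are $c_{L-1}$ budget sequences.

For $1\le i\le\ell$, let $d_i$ be the distance from $v_i$ to $r$ in $G-\{v_1,\dots,v_{i-1}\}$. Then $d_\ell=0$, and $1\le d_i\le d_{i+1}+1$ for $i<\ell$. Hence
$$e_i=d_i+s\quad(i\le\ell),\qquad e_i=L-i\quad(i>\ell)$$
is a budget sequence. We call it the *signature* of $C$.

Like PCA, Algorithm 1 lets successive agents choose their best item from which the cycle can still be closed. The difference is that each agent has her own random budget for the return path.

---

**Algorithm 1.** Priority cycles with random budgets

*Input:* a profile, a bound $L$, and an agent $r$.

1. Draw a budget sequence $e$ uniformly at random. Set $v_0=r$.
2. For $i=0,1,\dots,L-1$:
   - Let $v_{i+1}$ be the first item on the list of $v_i$ that lies in $G-\{v_1,\dots,v_i\}$ and has distance at most $e_{i+1}$ to $r$ in that graph.
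   - If there is no such item, return the endowment.
   - If $v_{i+1}=r$, go to Step 3.
3. If the cycle found is locally efficient and has signature $e$, execute it. Otherwise return the endowment.

---

**Proposition 3.** *Algorithm 1 executes each locally efficient cycle through $r$ with probability exactly $1/c_{L-1}$. It is monotone, has access guarantee $1/c_{L-1}$ for $r$, and runs in time polynomial in $n$ and $L$.*

**Proof.** Let $C$ be locally efficient, and suppose that its signature is drawn. We show by induction that the algorithm finds $C$.

Suppose it has found $v_0,\dots,v_i$, where $i<\ell$. Let $d(\cdot)$ denote distance to $r$ in $G-\{v_1,\dots,v_i\}$. The item $v_{i+1}$ is eligible, since $e_{i+1}=d(v_{i+1})+s$.

Suppose that $v_i$ prefers another eligible item $w$. Take a shortest path from $w$ to $r$ in this graph. Let $v_j$, with $j>i$, be its first vertex on $C$, reached after $a\ge0$ arcs. Then
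$$a+d(v_j)=d(w)\le d(v_{i+1})+s\le(j-i-1)+d(v_j)+s.$$
Thus $a+1\le j-i+s$. The arc $(v_i,w)$ followed by the path to $v_j$ is a detour, which is a contradiction. Hence $C$ is executed exactly when its signature is drawn.

Suppose $r$ lies on a short cycle. Among these cycles, choose $v_1$ best for $r$, then $v_2$ best for $v_1$, and so on, as PCA does. The resulting cycle has no detour. This gives the access guarantee.

Whether $C$ has a detour depends on a member's list only through the set of items before her successor. Enlarging that set can only create detours, and the first item of a detour is useful for her. Summing over the cycles that contain a given arc shows that the algorithm is monotone.

Budget sequences can be counted and sampled by dynamic programming on $(i,e_i)$. Steps 2 and 3 need $O(L)$ breadth-first searches. $\square$

**Corollary 2.**

1. *For $n\ge2^{L-1}$, the best access guarantee for a designated agent among truncation-proof mechanisms is exactly $1/c_{L-1}$. This is also the supremum among lexicographically strategyproof mechanisms.*
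2. *For all $n$ and $L$, a polynomial-time lexicographically strategyproof mechanism has trade guarantee $1/(2nc_{L-1})$.*
3. *If $L/\log n\to\infty$ and $n/L\to\infty$, the best trade guarantee in either class is $4^{-(1+o(1))L}$.*

**Proof.** The upper bounds are in Corollary 1. For the first statement, use Proposition 3, and let $\varepsilon\to0$ in Proposition 2. For the second, choose $r$ uniformly at random in Algorithm 1 and take $\varepsilon=1/2$. The third follows because $n=2^{o(L)}$. $\square$

In particular, among bounds $L\le n/8$, lexicographic strategyproofness allows a trade guarantee that is inverse polynomial in $n$ if and only if $L=O(\log n)$.

## 6. A polylogarithmic guarantee for a fixed bound

Algorithm 1 executes at most one cycle, which costs a factor of order $n$. For fixed $L$ we can avoid this.

**Proposition 4.** *For every fixed $L\ge2$, there is a lexicographically strategyproof mechanism with trade guarantee $\Omega((\log n)^{-5L^2})$. It runs in polynomial time after a random preprocessing step that is independent of the reports and succeeds with probability at least $1-2^{-n}$.*

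We assume that $n$ is large in terms of $L$, since Proposition 2 covers the remaining cases. The idea is to remove congested cycles in rounds, doubling the weight of the remaining cycles each time. Congestion is measured against a fresh sample of agents, who then leave. As a result, whether a cycle remains does not depend on what its members list after their successors.

Put $T=\lceil L\log_2n\rceil$ and $\Delta_t=2^{T-t}$ for $0\le t\le T$. A *seed* consists of the following random choices:

- a uniform length $\ell\in\{2,\dots,L\}$;
- an independent uniform colour in $\mathbb Z_\ell$ for each agent;
- samples $S_1,\dots,S_T$. Starting from $V_0=N$, the set $S_t$ contains each agent of $V_{t-1}$ independently with probability $1/(2T)$, and $V_t=V_{t-1}\setminus S_t$.

A cycle is *coloured* if it has $\ell$ agents and the colour increases by one along each arc.

A *demand* is a set of pairs $(i,U_i)$, where the agents $i$ have distinct colours and $U_i\subseteq N$. It is *genuine* if each $U_i$ is a prefix of $i$'s reported list. Suppose the agents of a set $I$ lie on a coloured cycle $C$ and list their successors. Then $C[I]$ denotes the genuine demand that gives each $i\in I$ the prefix ending with her successor. The *demand of $C$* is obtained by taking all its agents.

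We define by induction when a demand on agents of $V_t$ is *$t$-blocked*. No demand is 0-blocked.

Let $t\ge1$, and let $\sigma$ be a nonempty demand on $I\subseteq V_{t-1}$. A *completion* of $\sigma$ in round $t$ is a coloured cycle $C$ on an agent set $I\cup J\subseteq V_{t-1}$, with $J\cap I=\emptyset$, such that

- the successor of each $i\in I$ lies in $U_i$;
- each agent of $J$ lists her successor; and
- $C[J]$ is not $(t-1)$-blocked.

A demand on agents of $V_t$ is $t$-blocked if it has a nonempty subset $\sigma$ that satisfies one of the following conditions.

**(a)** There is a genuine demand $\tau$ on agents of $S_t$, possibly empty, such that $\tau$ is not $(t-1)$-blocked and $\sigma\cup\tau$ is a $(t-1)$-blocked demand.

**(b)** There are at least $\Delta_t$ completions of $\sigma$ in round $t$ with $J\subseteq S_t$.

Let $\mathcal A_t$ be the set of coloured cycles of $G$ within $V_t$ whose demand is not $t$-blocked. Each short cycle gets the weight
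$$y_C=\sum_{t=0}^{T-1}\frac{\mathbf 1[C\in\mathcal A_t]}{\Delta_t}\le1.$$
The *load* of agent $i$ is $\sum_{C\ni i}y_C$.

The following properties follow from the definition by induction on $t$.

- **(P1)** A blocked demand stays blocked if pairs are added or sets $U_i$ are enlarged.
- **(P2)** A $(t-1)$-blocked demand on agents of $V_t$ is $t$-blocked.
- **(P3)** Whether a given demand is $t$-blocked depends only on the seed and the reports of $S_1\cup\dots\cup S_t$.
- **(P4)** If all pairs of a demand other than $(i,U_i)$ are genuine, removing from $U_i$ the items that are not useful for $i$ does not affect whether it is blocked.

For (P4), note that the successor of $i$ in a completion of such a demand is useful for $i$.

Consider a cycle containing the arc $(i,j)$. By (P1), (P3) and (P4), its weight depends on $i$'s list only through the set of useful items before $j$, and is non-increasing in that set. It remains to show that the total load is large and that each individual load is small.

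**Lemma 1.** *Every coloured cycle of $G$ within $V_T$ contains an agent with load at least $1/2$.*

**Proof.** Such a cycle is a completion of its own demand, and $\Delta_T=1$. So its demand is $T$-blocked. It suffices to show that every agent of an inclusion-minimal genuine $t$-blocked demand $\sigma$ has load at least $1/2$. We use induction on $t$. By minimality, $\sigma$ itself satisfies (a) or (b).

Suppose it satisfies (a) with $\tau$. Let $\rho$ be a minimal $(t-1)$-blocked subset of $\sigma\cup\tau$. Since $\tau$ is not $(t-1)$-blocked, $\rho\cap\sigma$ is nonempty. It satisfies (a) with the same $\tau$, so $\sigma\subseteq\rho$ by minimality. The induction hypothesis applies to $\rho$.

Otherwise (a) fails and (b) holds. For each completion $C$ counted in (b), the demand $\sigma\cup C[J]$ is not $(t-1)$-blocked. By (P1), neither is the demand of $C$. Thus every agent of $\sigma$ lies on at least $\Delta_t=\Delta_{t-1}/2$ cycles of $\mathcal A_{t-1}$. $\square$

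For the upper bound on loads, put
$$\lambda=(2T)^L,\quad b=\lceil8L\lambda\ln n\rceil,\quad\kappa=2L\lambda,\quad\Gamma=(2\kappa)^L\lambda,\quad\Lambda=4L^2b\kappa,\quad K=\Gamma\Lambda^L.$$
Then $K=O((\log n)^{3L^2+2L})$.

**Lemma 2.** *At every profile, with probability at least $1-n^{-L}$, every agent has load at most $TK$.*

**Proof.** We show that each agent lies on at most $K\Delta_t$ cycles of $\mathcal A_t$, for every $t$. This is clear for $t=0$, since $\Delta_0\ge n^L$.

*Sampling.* Let $t\ge1$, and condition on $\ell$, the colours and $S_1,\dots,S_{t-1}$. Given $b$ disjoint subsets of $V_{t-1}$ of size at most $L$, the probability that none lies in $S_t$ is at most $(1-1/\lambda)^b\le n^{-8L}$. We apply this in two ways to each nonempty genuine demand $\sigma$ on a set $I\subseteq V_{t-1}$.

First, consider the nonempty genuine demands $\tau$ on agents of $V_{t-1}$ such that $\tau$ is not $(t-1)$-blocked and $\sigma\cup\tau$ is a $(t-1)$-blocked demand. Fix a maximal collection of them with disjoint agent sets. If it has at least $b$ members, we require that one lies in $S_t$. Otherwise let $H(\sigma)$ be the set of its agents, so that $|H(\sigma)|\le Lb$.

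Second, call a set of $b$ completions of $\sigma$ a *bundle* if no two share an agent outside $I$. If there are $\Delta_t$ bundles no two of which share a completion, fix such a family. We require that each of its bundles contains a completion with $J\subseteq S_t$.

There are at most $n^{3L}$ genuine demands, and at most $2n^L$ requirements for each demand and round. So all requirements hold with probability at least $1-2Tn^{-4L}\ge1-n^{-L}$. Assume that they hold. Then every nonempty genuine demand $\sigma$ on agents of $V_t$ that is not $t$-blocked has two properties.

**(i)** Let $\tau$ be a genuine demand on agents of $V_{t-1}\setminus H(\sigma)$, with colours different from those of $\sigma$. If $\tau$ is not $(t-1)$-blocked, then neither is $\sigma\cup\tau$.

**(ii)** There is no family of $\Delta_t$ bundles for $\sigma$ in which no two share a completion.

*Counting.* We prove by downward induction on $|I|\ge1$ that at most $\Gamma\Lambda^{\ell-|I|}\Delta_t$ cycles of $\mathcal A_t$ contain $I$. For $|I|=\ell$ there is at most one.

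Let $|I|<\ell$, and suppose that the family $F$ of these cycles exceeds the bound. Then $|F|>\Gamma\Lambda\Delta_t$. By induction, each agent outside $I$ lies on fewer than $|F|/\Lambda$ members of $F$.

The colours absent from $I$ form $k\le L$ maximal runs in $\mathbb Z_\ell$. A member of $F$ is determined by its $k$ *segments*, which are the paths formed by its agents in these runs. Segments taken from different members of $F$, one for each run, again form a coloured cycle of $G$ together with $I$.

The *multiplicity* of a segment is the number of members of $F$ that contain it. Group the members by the integer parts of the binary logarithms of their $k$ multiplicities. There are at most $\lambda$ groups. So some group $F'$ has $|F'|\ge|F|/\lambda$, and its $s$th segments have multiplicities in an interval $[\mu_s,2\mu_s)$. There are at most $|F|/\mu_s$ such segments. Therefore
$$|F'|\le\prod_{s=1}^k\frac{|F|}{\mu_s}. \tag{4}$$

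For each $s$, order $F'$ from best to worst for the agent of $I$ who precedes the $s$th run, breaking ties arbitrarily. Choose $C_0\in F'$ that is not among the first $\lfloor|F'|/(2k)\rfloor$ members in any of these $k$ orders. Let $F_s$ consist of $C_0$ and the members before it in the $s$th order. Then $|F_s|\ge|F|/\kappa$.

Draw $C_s$ uniformly from $F_s$, independently for each $s$. Let $Z$ be the cycle whose $s$th segment is that of $C_s$. Each agent outside $I$ lies on $Z$ with probability at most $\kappa/\Lambda$. By (4), $Z$ equals any given cycle with probability at most
$$\prod_{s=1}^k\frac{2\mu_s\kappa}{|F|}\le\frac{(2\kappa)^L}{|F'|}\le\frac{\Gamma}{|F|}<\frac1{\Lambda\Delta_t}.$$

Let $\tau_s$ be the demand of the agents in the $s$th segment of $Z$. It is a subset of the demand of $C_s$, so it is not $t$-blocked. With probability at least $1-L^2b\kappa/\Lambda=3/4$, for every $s$ the segments after the $s$th avoid $H(\tau_s)$.

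In that event, apply (P2) to $\tau_k$, and then (i) for $s=k-1,\dots,1$. This shows that $\tau_1\cup\dots\cup\tau_k$ is not $(t-1)$-blocked. Each agent of $I$ likes her successor in $Z$ at least as much as her successor in $C_0$. Hence $Z$ is a completion of $\sigma=C_0[I]$ with probability at least $3/4$.

We now build $\Delta_t$ bundles for $\sigma$, one completion at a time. At any stage, $Z$ repeats an earlier choice with probability at most $b/\Lambda\le1/4$. It meets the current unfinished bundle outside $I$ with probability at most $Lb\kappa/\Lambda\le1/4$. So there is always a suitable next completion. Since $C_0\in\mathcal A_t$, the demand $\sigma$ is not $t$-blocked, and this contradicts (ii). $\square$

**Proof of Proposition 4.** Fix a profile and an allocation with the maximum number $\mathrm{OPT}$ of trading agents. We may assume $\mathrm{OPT}>0$. The allocation has at least $\mathrm{OPT}/L$ cycles. Each is coloured and lies within $V_T$ with probability at least $\gamma=L^{-1}(2L)^{-L}$. Loads never exceed $n^L$, so by Lemma 2 each expected load is at most $TK+1$.

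In the preprocessing step, draw $n^{2L+3}$ independent seeds. We require that, at every profile and on average over these seeds,

- each load is at most $TK+2$; and
- at least a fraction $\gamma/2$ of the cycles of the chosen optimal allocation are coloured and lie within $V_T$.

By Hoeffding's inequality, each requirement fails with probability $e^{-\Omega(n^3)}$. There are at most $n^{n^2}$ profiles, so all requirements hold with probability at least $1-2^{-n}$. Fix seeds for which they hold.

Let $\bar y_C$ be the average of $y_C$ over the seeds, and put
$$x_C=\frac{\bar y_C}{L(TK+2)}.$$
The values $x_C$ sum to at most $1/L$ at each agent. So the cycles that meet a given cycle, including itself, have total value at most 1.

Take the cycles in turn. Give $C$ the leftmost part of $[0,1]$ of length $x_C$ that is not already used by a cycle meeting $C$. Draw a uniform point of $[0,1]$ and execute the cycles whose parts contain it. These cycles are disjoint, and each $C$ is executed with probability exactly $x_C$.

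The mechanism is monotone by the observation before Lemma 1. By Lemma 1, the expected number of trading agents is
$$\sum_i\sum_{C\ni i}x_C\ \ge\ \frac{\gamma\,\mathrm{OPT}}{4L^2(TK+2)}=\Omega\big((\log n)^{-5L^2}\big)\cdot\mathrm{OPT}.$$
Only genuine demands are needed to compute the weights, so the running time is $n^{O(L)}$. Applying Proposition 2 with $\varepsilon=1/2$ completes the proof. $\square$

**Remark 3.** We have not shown that the guarantees of Corollary 2 and Proposition 4 can be achieved with strategyproofness. Lexicographic strategyproofness still allows a misreport that gives up a little probability of a better item for much more probability of a worse one. Under strategyproofness and $\log n\ll L\ll n$, our results determine the logarithm of the best guarantee only up to a factor $O(\log L)$. We leave open whether a strategyproof mechanism has a trade guarantee of $n^{-o(1)}$ for $L=3$.

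## References

[1] N. Alon, R. Yuster, U. Zwick, Color-coding, *J. ACM* 42 (4) (1995) 844–856.

[2] H. Aziz, Algorithms for Pareto optimal exchange with bounded exchange cycles, *Oper. Res. Lett.* 47 (2019).

[3] I. Balbuzanov, Short trading cycles: Paired kidney exchange with strict ordinal preferences, *Math. Social Sci.* 104 (2020) 78–87.

[4] A. Bogomolnaia, H. Moulin, A new solution to the random assignment problem, *J. Econom. Theory* 100 (2) (2001) 295–328.

[5] Ö. Ekici, M.B. Yenmez, Minimally rational reallocation of objects, arXiv:2609.28174, 2026.

[6] Y. Emek, M.-E. Shpiro, Barter exchange with bounded trading cycles, arXiv:2410.06683, 2024.

[7] P. Erdős, R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* 35 (1960) 85–90.

[8] A.V. Goldberg, J.D. Hartline, A. Wright, Competitive auctions and digital goods, in: Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms (SODA), 2001, pp. 735–744.

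[9] J.W. Hatfield, Pairwise kidney exchange: Comment, *J. Econom. Theory* 125 (2005) 189–193.

[10] G.J. Mailath, A. Postlewaite, Asymmetric information bargaining problems with many agents, *Rev. Econom. Stud.* 57 (3) (1990) 351–367.

[11] T. Mennle, S. Seuken, Partial strategyproofness: Relaxing strategyproofness for the random assignment problem, *J. Econom. Theory* 191 (2021) 105144.

[12] A. Nicolò, C. Rodríguez-Álvarez, Transplant quality and patients' preferences in paired kidney exchange, *Games Econom. Behav.* 74 (1) (2012) 299–310.

[13] K. Nissim, R. Smorodinsky, M. Tennenholtz, Approximately optimal mechanism design via differential privacy, in: Proceedings of the 3rd Innovations in Theoretical Computer Science Conference (ITCS), 2012, pp. 203–213.

[14] M. Parnas, D. Ron, Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms, *Theoret. Comput. Sci.* 381 (2007) 183–196.

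[15] A.A. Razborov, Lower bounds for the monotone complexity of some Boolean functions, *Soviet Math. Dokl.* 31 (1985) 354–357.

[16] A.E. Roth, Incentive compatibility in a market with indivisible goods, *Econom. Lett.* 9 (2) (1982) 127–132.

[17] A.E. Roth, T. Sönmez, M.U. Ünver, Pairwise kidney exchange, *J. Econom. Theory* 125 (2005) 151–188.

[18] L.J. Schulman, V.V. Vazirani, Allocation of divisible goods under lexicographic preferences, in: Proceedings of the 35th Conference on Foundations of Software Technology and Theoretical Computer Science (FSTTCS), 2015, pp. 543–559.

[19] L.S. Shapley, H. Scarf, On cores and indivisibility, *J. Math. Econom.* 1 (1) (1974) 23–37.

[20] R.P. Stanley, *Catalan Numbers*, Cambridge University Press, 2015.
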